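# Regression with Unrecorded Random Sampling: Trigonometric Polynomials with a Full Set of Turning Points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Equispaced smoothers can be applied to a uniform random design by using only the order of the sample points. For a bounded trigonometric polynomial of degree $b$, this gives a risk bound of order $b^2/n$, however small the noise. This paper shows that much more is possible when the polynomial has all $2b$ of its possible turning points, because their heights then determine their positions. Suppose that the degree is known, successive heights differ by at least a fixed amount, the noise is Gaussian with known level $0<\sigma\le1$, and $b/\sqrt\sigma\le n/\log^8n$. The minimax squared $L^2$ risk from the ordered responses alone is then of exact order $\sigma^{1/2}b/n$, and of exact order $\sigma^{3/2}b/n$ if translations are ignored. With $2b-2$ turning points, both risks are of order $\min(1,b^2/n)$, even without noise.

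## 1 Introduction

When sample points are drawn uniformly from an interval, an equispaced wavelet method can be run on the sorted data. Cai and Brown (1999) showed that this comes within a logarithmic factor of the minimax rate for Hölder smoothness at least $1/2$. Chicken (2003, and poster) removed the logarithm by block thresholding and also treated random processes. These estimators remain available when the positions of the points were never recorded. For that problem, Kumar (2015a, b) obtained mean squared error $O(1/n)$ for trigonometric polynomials of fixed degree, under uniform and renewal sampling. Browning (2007) gave an algorithm for a deterministic version.

Replacing the $i$th sample point by $i/n$ moves it by about $n^{-1/2}$. At degree $b$ this leads to a risk bound of order $b^2/n$, compared with $\sigma^2b/n$ for an equispaced design. The bound is uninformative unless $n\gg b^2$, and it does not improve as the noise decreases.

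The largest cost of random sampling in Chicken's tables, 87%, occurs for the test function Wave. As defined by Marron et al. (1998), this is $0.5+0.2\cos4\pi t+0.1\cos24\pi t$. It has degree 12 and 24 turning points, the most that its degree allows. Here we ask whether the responses from such a function can reveal where they were taken. Under the conditions of Sections 4 and 5, they can.

- For fixed noise, the risk is of order $b/n$, as for equispaced least squares. The degree may grow to order $n/\log^8n$.
- For small noise, the minimax risk is of order $\sigma^{1/2}b/n$. At fixed degree it is therefore $o(1/n)$ when $\sigma\to0$.
- If translations are ignored, the minimax risk is of order $\sigma^{3/2}b/n$.
- These gains disappear when a single pair of turning points is missing.

That a function with only real critical points is determined by its critical values, up to an affine change of variable, is classical for polynomials and suitable entire functions (MacLane, 1947; Davis, 1957). Lemmas 1 and 2 are quantitative periodic versions, close in spirit to Eremenko and Sodin (1992) and to interpolation at the zeros of sine-type functions (Levin, 1996). They are proved here because constants uniform in $b$ are needed. The examples in Theorem 3 are trigonometric analogues of Zolotarev's polynomials. The contributions of this paper are the estimator and the matching risk bounds.

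## 2 Model

We observe only
$$y_i=f(X_{(i)})+\sigma\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_{(i)}$ are the order statistics of $n$ independent uniform variables $X_i$ on $[0,1]$. The $\varepsilon_i$ are independent standard normal variables, independent of the design, and $\sigma$ is known. A Poisson design has this form conditionally on its number of points.

The function $f$ belongs to $T_b$, the real trigonometric polynomials of period 1 and degree at most $b$, where $b\ge1$ is known. We extend the sample to all integer indices by $y_{i+n}=y_i$, $\varepsilon_{i+n}=\varepsilon_i$ and $X_{(i+n)}=X_{(i)}+1$.

Errors are measured by the $L^2[0,1]$ norm and by the shape distance
$$d(f,g)=\inf_s\|f-g(\cdot+s)\|_2 .$$

## 3 Turning Values and the Estimator

A *turning point* is a strict local extremum, and the value there is a *turning value*. By Lemma 2 below, any cyclic sequence of $2b$ numbers that alternately fall and rise is the sequence of turning values of a member of $T_b$. That member is unique up to translation.

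Fix a real, even Schwartz function $K$ whose Fourier transform $\widehat K(\xi)=\int K(x)e^{-2\pi\mathrm i\xi x}dx$ is 1 on $[-1,1]$ and 0 outside $[-2,2]$. A rescaled smooth Meyer father wavelet will do. For $0<\sigma\le1$ put
$$B=b/\sqrt\sigma,\qquad K_B(x)=BK(Bx).$$
The estimator uses the bound $M$ of Section 4 and a constant $c_0\in(0,1]$ specified after Lemma 1.

1. Treat the data as equispaced and compute
$$\tilde f(t)=\frac1n\sum_{i\in\mathbb Z}K_B(t-i/n)\,y_i .$$
If $\|\tilde f\|_\infty>2M$, or if $\tilde f$ does not have exactly $2b$ turning points per period, set $\hat f=0$ and stop.
2. Let $\hat\tau_j$ and $\hat v_j$ be the successive turning points and values of $\tilde f$. Form a member of $T_b$ with turning values $\hat v_j$.
3. Let $t^*$ be whichever of $0$ and $c_0/B$ is farther from the set $\{\hat\tau_j\}$, taking $0$ in a tie. Say $\hat\tau_j\le t^*<\hat\tau_{j+1}$. Translate the polynomial so that its arc from $\hat v_j$ to $\hat v_{j+1}$ passes through $(t^*,\tilde f(t^*))$. The result is $\hat f$.

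Thus $\hat f$ keeps the heights found by the equispaced smoother and recomputes their positions.

## 4 Function Spaces

Fix $M>0$ and $0<\kappa\le M/2$. Define $F_b^k(M,\kappa)$ to be the set of $f\in T_b$ such that

- $\|f\|_\infty\le M$,
- $f$ has exactly $2k$ turning points per period, and
- successive turning values differ by at least $\kappa$.

We study $k=b$ and $k=b-1$. The class $F_b^b(M,\kappa)$ has full dimension $2b+1$. Its turning values may be any alternating sequence obeying the two bounds, so its members need not be close to a sinusoid.

Throughout, $c$, $C$, $n_0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $M$, $\kappa$ and $K$.

## 5 Rates of Convergence

The first two theorems assume
$$n\ge n_0,\qquad 0<\sigma\le1,\qquad b/\sqrt\sigma\le n/\log^8n. \tag{1}$$
Both $b$ and $\sigma$ may depend on $n$.

**Theorem 1** *Under (1), the estimator of Section 3 satisfies*
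$$\sup_{f\in F_b^b(M,\kappa)}E\|\hat f-f\|_2^2\le C\,\frac{\sigma^{1/2}b}{n},\qquad \sup_{f\in F_b^b(M,\kappa)}E\,d(\hat f,f)^2\le C\,\frac{\sigma^{3/2}b}{n}.$$

**Theorem 2** *Under (1), every estimator $\check f$ based on $y_1,\dots,y_n$ satisfies*
$$\sup_{f\in F_b^b(M,\kappa)}E\|\check f-f\|_2^2\ge c\,\frac{\sigma^{1/2}b}{n},\qquad \sup_{f\in F_b^b(M,\kappa)}E\,d(\check f,f)^2\ge c\,\frac{\sigma^{3/2}b}{n}.$$

**Theorem 3** *For all $n\ge1$, $b\ge2$ and $0\le\sigma\le1$,*
$$\inf_{\check f}\ \sup_{f\in F_b^{b-1}(M,\kappa)}E\|\check f-f\|_2^2\asymp\min(1,b^2/n).$$
*The same holds for the loss $d(\check f,f)^2$.*

If $b\le n/\log^8n$ but $\sigma$ is too small for (1), independent noise can be added to raise it to $(b\log^8n/n)^2$. Theorem 1 then bounds the two risks by $C(b/n)^2\log^8n$ and $C(b/n)^4\log^{24}n$. This includes noiseless data. Optimality is not claimed in that range.

## 6 Proofs

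We use Bernstein's inequality $\|g'\|_p\le2\pi b\|g\|_p$ for $g\in T_b$ and $p=2,\infty$. A nonzero member of $T_b$ has at most $2b$ zeros per period, counted with multiplicity, and two members with the same $2b$ zeros are proportional. Write $|x|_\circ$ for the distance from $x$ to $\mathbb Z$.

### 6.1 Spacing of the Turning Points

**Lemma 1** *Let $f\in F_b^b(M,\kappa)$ have turning points $t_j$, $j\in\mathbb Z$, in increasing order. Put $\rho(t)=\min_j|t-t_j|$. Then*
$$c/b\le t_{j+1}-t_j\le C/b,\qquad |f''(t_j)|\ge cb^2,\qquad |f'(t)|\ge cb^2\rho(t).$$

*Proof.* The lower bound on the spacings follows from $\|f'\|_\infty\le2\pi bM$. The function $p=f'$ is a multiple of $\prod_{j=0}^{2b-1}\sin\pi(t-t_j)$. For real $t\notin\{t_j\}$, the product formula for the sine gives
$$-(\log|p|)''(t)=\sum_{j\in\mathbb Z}\frac1{(t-t_j)^2},\qquad |p(t+\mathrm iy)|^2=p(t)^2\prod_{j\in\mathbb Z}\Big(1+\frac{y^2}{(t-t_j)^2}\Big). \tag{2}$$

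Let $L\ge1/(2b)$ be the largest spacing. Every interval $(t_j,t_{j+1})$ contains a point where $|p|\ge\kappa/L$. By (2), $|p(t)/(t-t_j)|$ is log-concave on $(t_{j-1},t_{j+1})$. It is at least $\kappa/L^2$ somewhere on each side of $t_j$, so
$$|p'(t_j)|\ge\kappa/L^2 .$$
Likewise $|p(t)|/\{(t-t_j)(t_{j+1}-t)\}$ is log-concave on $[t_j,t_{j+1}]$. Bounding it below by its smaller endpoint value gives
$$|p(t)|\ge\kappa\rho(t)/(2L^2).$$
It remains to prove that $bL\le C$.

Keeping only the factor of the nearest zero in (2) gives $|p(t+\mathrm i/b)|\ge\kappa/(2bL^2)$ for all real $t$. Now $e^{2\pi\mathrm ibz}p(z)$ is a polynomial in $e^{2\pi\mathrm iz}$ with all its zeros on the unit circle. By the minimum modulus principle,
$$|p(t+\mathrm iy)|\ge c\,e^{2\pi by}/(bL^2),\qquad y\ge1/b .$$
At the midpoint $t$ of the longest interval, the lower bound on the spacings gives $\sum_j(t-t_j)^{-2}\le C_1b/L$. At that point (2) implies
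$$|p(t+\mathrm iy)|\le2\pi bM\exp\{C_1by^2/(2L)\}.$$
If $bL\ge C_1$, take $y=L/C_1$. The last two displays give $\exp\{(2\pi-\tfrac12)bL/C_1\}\le C(bL)^2$, so $bL$ is bounded. ∎

Choose $c_0\le1$ so that the spacings in Lemma 1 are at least $4c_0/b$.

### 6.2 Recovery from Turning Values

Index vectors $v\in\mathbb R^{2b}$ modulo $2b$. Let $V$ be the set on which $(-1)^j(v_j-v_{j+1})>0$ for all $j$. Let $V(M,\kappa)$ be the subset on which these differences are at least $\kappa$ and $\max_j|v_j|\le M$. Both sets are convex. Put $\lambda=\log(2b)$.

**Lemma 2**

*(a) For each $v\in V$, exactly one $f_v\in T_b$ has turning points $0=t_0<\dots<t_{2b-1}<1$ with $f_v(t_j)=v_j$. It depends smoothly on $v$. With $L_j=\partial f_v/\partial v_j$,*
$$L_j(t)=\frac{\pi f_v'(t)}{f_v''(t_j)}\{\cot\pi(t-t_j)+\cot\pi t_j\},\qquad j\ne0. \tag{3}$$

*(b) If $v\in V(M,\kappa)$, then $\sum_j|L_j(t)|\le C\lambda$ and $\sum_jL_j(t)^2\le C$ for all $t$.*

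*(c) Let $v,w\in V(M,\kappa)$ and $D=\max_j|w_j-v_j|$. Then $\|f_w-f_v\|_\infty\le C\lambda D$. If $\lambda D\le c$, corresponding turning points differ by at most $C\lambda D/b$, and*
$$\Big\|f_w-f_v-\sum_j(w_j-v_j)L_j\Big\|_\infty\le C\lambda^3D^2 .$$

*Proof.* (a) Let $U$ consist of the $f\in T_b$ with $2b$ turning points and a local maximum at 0. It is open in the $2b$-dimensional space $\{f\in T_b:f'(0)=0\}$. The map $\Phi:U\to V$ that lists the turning values is smooth, with differential $h\mapsto(h(t_j))_j$. Define members of $T_b$ by
$$\ell_j(t)=\frac{\pi f'(t)\cot\pi(t-t_j)}{f''(t_j)},\qquad L_j=\ell_j-\frac{\ell_j'(0)}{f''(0)}f' .$$
Then $L_j(t_k)=\mathbf 1\{j=k\}$ and $L_j'(0)=0$, and (3) holds. If $h\in T_b$ and $h'(0)=0$, then $h-\sum_jh(t_j)L_j$ is a multiple of $f'$ with zero derivative at 0. Hence
$$h=\sum_jh(t_j)L_j , \tag{4}$$
and $\Phi$ is a local diffeomorphism whose local inverse has partial derivatives $L_j$.

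The map $\Phi$ is also proper. Indeed, if $\Phi(f_k)\to v\in V$, the $f_k$ are bounded, so along a subsequence they and their turning points converge. The limiting points are distinct because successive $v_j$ differ. The limit therefore lies in $U$.

Since $V$ is connected, all its points have the same number of preimages. Take $v_j=(-1)^j$. For any preimage $f$, the functions $1-f^2$ and $f'^2$ have the same $4b$ zeros with multiplicity, so they are proportional. Differentiation shows that $f''$ is a multiple of $f$, which forces $f=\cos2\pi bt$. Thus $\Phi$ is a bijection.

(b) Lemma 1 and Bernstein's inequality give
$$|L_j(t)|\le\frac{C}{1+b|t-t_j|_\circ}+\frac{C}{1+b|t_j|_\circ}.$$
Both bounds follow because the $t_j$ are at least $c/b$ apart.

(c) Integrating (b) along the segment from $v$ to $w$ bounds $h=f_w-f_v$. Within $c/b$ of $t_j$ we have $|f_v''|\ge cb^2$, while $\|h^{(r)}\|_\infty\le Cb^r\|h\|_\infty$ for $r=1,2$. For small $\|h\|_\infty$, the function $f_w$ therefore has exactly one critical point there, within $C\|h\|_\infty/b$ of $t_j$. These are all its critical points, and the one near 0 is 0 itself, so the labels agree. Taylor's formula gives $h(t_j)=w_j-v_j+O(\|h\|_\infty^2)$. Substitute this in (4) and use (b). ∎

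### 6.3 The Equispaced Smoother

Assume (1), and let $f\in F_b^b(M,\kappa)$ have turning points $t_j$ and values $v_j$, $j\in\mathbb Z$, with $t_0$ a maximum. Note that $\sigma=b^2/B^2$ and $B\ge b$. Put
$$\eta=\sqrt{B\log n/n}\le(\log n)^{-7/2}.$$
Define $G(x)=i/n$ for $X_{(i)}\le x<X_{(i+1)}$, $i\in\mathbb Z$, and let $A(x)=G(x)-x$. Then $A$ is periodic and $A(0)=0$. Write $\tau_j=G(t_j)$.

The noise in $\tilde f$ is $W(t)=\sigma n^{-1}\sum_iK_B(t-i/n)\varepsilon_i$. It is a Gaussian trigonometric polynomial of degree at most $2B$. Since $n>4B$, Poisson summation gives
$$|\operatorname{cov}(W(t),W(t'))|=\frac{\sigma^2}n\Big|\sum_k\widehat K(k/B)^2e^{2\pi\mathrm ik(t-t')}\Big|\le\frac{C\sigma^2B/n}{(1+B|t-t'|_\circ)^2}. \tag{5}$$

There is an event $\Omega$, with $P(\Omega^c)\le n^{-4}$, on which
$$|A(x)-A(x')|\le C\Big(\sqrt{\frac{|x-x'|\log n}{n}}+\frac{\log n}n\Big)\quad\text{for all }x,x', \tag{6}$$
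$$\|W^{(r)}\|_\infty\le C\sigma\eta B^r,\qquad r=0,1,2. \tag{7}$$
For (6), apply the binomial tail bound to intervals with endpoints in $n^{-1}\mathbb Z$, and extend by monotonicity of $G$ and periodicity of $A$. For (7), apply the Gaussian tail bound at the points $i/n$, and then Bernstein's inequality.

**Lemma 3** *Statements (a) to (c) hold on $\Omega$.*

*(a) For all real $x$, $|s|\le1/B$ and $r=0,1,2$,*
$$|\tilde f^{(r)}(G(x)+s)-f^{(r)}(x+s)|\le C\eta B^r(\sigma+|f'(x)|/B).$$

*(b) The turning points $\hat\tau_j$ of $\tilde f$ correspond one to one, in order and type, with the $t_j$. They satisfy $|\hat\tau_j-\tau_j|\le C\eta/B$, $|\hat v_j-v_j|\le C\sigma\eta$ and $\hat\tau_{j+1}-\hat\tau_j\ge2c_0/b$.*

*(c) We have $\hat v_j-v_j=\zeta_j+O(\sigma\eta^{3/2})$, where for all constants $a_0,\dots,a_{2b-1}$,*
$$E\,\mathbf 1_\Omega\Big(\sum_ja_j\zeta_j\Big)^2\le C\frac{\sigma^2B}n\sum_ja_j^2 .$$

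*(d) For $|s|\le1/B$, $\;E\{\tilde f(s)-f(s)\}^2\le C(B/n)(\sigma+|f'(0)|/B)^2$.*

*Proof.* (a) Fix $x$. For $k\in\mathbb Z$ put
$$x_k=X_{(nG(x)+k)},\quad \Delta_k=x_k-x-k/n,\quad e_k=f(x_k)-f(x+k/n),\quad m_k=1+B|k|/n .$$
By Poisson summation, the smoother reproduces every member of $T_b$ from its equispaced values. Applying this to $f(x+\cdot)$ gives
$$\tilde f(G(x)+s)-f(x+s)=\frac1n\sum_kK_B(s-k/n)e_k+W(G(x)+s). \tag{8}$$
We have $\Delta_k=A(x)-A(x_k)$ exactly. Two applications of (6) yield
$$|\Delta_k|\le C\eta m_k^{1/2}/B,\qquad \Delta_k=A(x)-A(x+k/n)+O(\eta^{3/2}m_k/B). \tag{9}$$
Since $\|f''\|_\infty\le Cb^2$,
$$|e_k|\le\{|f'(x)|+Cb^2(|k|/n+|\Delta_k|)\}|\Delta_k|. \tag{10}$$
By (9), this is at most $C\eta(\sigma+|f'(x)|/B)m_k^{3/2}$. Also $n^{-1}\sum_k|K_B^{(r)}(s-k/n)|m_k^2\le CB^r$ for $|s|\le1/B$. Now (7) and (8) prove (a).

(b) Suppose $\tilde f'(t)=0$, and write $t=G(x)+s$ with $|s|\le1/n$. By (a),
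$$|f'(x)|\le Cb^2/n+C\eta(b^2/B+|f'(x)|),$$
so $|f'(x)|\le Cb^2\eta/B$. Lemma 1 gives $|x-t_j|\le C\eta/B$ for some $j$, and (6) then gives $|t-\tau_j|\le C\eta/B$.

Conversely, use (a) with $x=t_j$. For $|s|\le c/B$, the derivative $\tilde f''(\tau_j+s)$ has the sign of $f''(t_j)$ and modulus of order $b^2$. Moreover $|\tilde f'(\tau_j)|\le Cb^2\eta/B$. This window therefore contains exactly one critical point $\hat\tau_j$, and $|\hat\tau_j-\tau_j|\le C\eta/B$. By (6), $\tau_{j+1}-\tau_j=t_{j+1}-t_j+O(\eta/b)$, which gives the ordering and separation. Finally,
$$\hat v_j=\tilde f(\tau_j)+O(b^2\eta^2/B^2)=\tilde f(\tau_j)+O(\sigma\eta^2), \tag{11}$$
and (a) bounds $\tilde f(\tau_j)-v_j$.

(c) For $x=t_j$, Taylor's formula and (9) give
$$e_k=f'(t_j+k/n)\{A(t_j)-A(t_j+k/n)\}+O(\sigma\eta^{3/2}m_k^2).$$
By (8) and (11), the expansion holds with $\zeta_j=W(\tau_j)+U_j$, where
$$U_j=\frac1n\sum_kK_B(k/n)f'(t_j+k/n)\{A(t_j)-A(t_j+k/n)\}.$$

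Condition on a design satisfying (6). The $\tau_j$ are then at least $c/B$ apart. By (5), the covariance matrix of the $W(\tau_j)$ has absolute row sums at most $C\sigma^2B/n$. This gives the required bound for the noise terms.

Each increment of $A$ is, up to sign, a centered sample mean of a periodized indicator function. Hence $U_j=n^{-1}\sum_{i=1}^n\{\psi_j(X_i)-E\psi_j(X_i)\}$ for a deterministic function $\psi_j$. It is the periodization of a function bounded at $x$ by
$$\frac Cn\sum_{|k|/n\ge|x-t_j|}|K_B(k/n)|\,\frac{b^2|k|}n\le\frac{C\sigma B}{(1+B|x-t_j|)^2}.$$
Thus $\sum_j|\psi_j|\le C\sigma B$ and $\|\psi_j\|_1\le C\sigma$. By the Cauchy–Schwarz inequality,
$$E\Big(\sum_ja_jU_j\Big)^2\le\frac1n\Big\|\sum_ja_j\psi_j\Big\|_2^2\le C\frac{\sigma^2B}{n}\sum_ja_j^2 .$$

(d) Take $x=0$. The beta distributions of the order statistics give $(E\Delta_k^4)^{1/4}\le C\sqrt{1+|k|}/n$. Inequality (10), which does not require $\Omega$, then gives
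$$(Ee_k^2)^{1/2}\le C\sqrt{B/n}\,(\sigma+|f'(0)|/B)\,m_k^{3/2}.$$
Apply Minkowski's inequality in (8) and use (5). ∎

### 6.4 Proof of Theorem 1

We always have $\|\hat f\|_\infty\le2M$, and (1) implies $\sigma^{3/2}b/n\ge n^{-4}$. The contribution of $\Omega^c$ is therefore within both bounds. We work on $\Omega$.

*Shape.* We have $f=f_v(\cdot-t_0)$, and $\hat f$ is a translate of $g=f_{\hat v}(\cdot-t_0)$. Put $h=g-f$. Both $v$ and $\hat v$ lie in $V(2M,\kappa/2)$. Lemmas 2 and 3 give $\|h\|_\infty\le C\sigma\eta\log n$ and
$$h(t)=\sum_jL_j(t-t_0)\zeta_j+O(\sigma\eta^{3/2}\log n+\sigma^2\eta^2\log^3n).$$
Since $\eta\le(\log n)^{-7/2}$, the remainder is $O(\sigma\sqrt{B/n})$. Since $\sum_jL_j^2\le C$, Lemma 3(c) yields
$$E\,\mathbf 1_\Omega h(t)^2\le C\sigma^2B/n=C\sigma^{3/2}b/n\qquad\text{for every }t. \tag{12}$$
Integration over $t$ proves the second bound of the theorem.

*Translation.* Fix one of the two possible values of $t^*$. Let $\Omega^*$ be the part of $\Omega$ on which it is selected, and suppose that $\Omega^*$ is nonempty. On $\Omega^*$, the separation in Lemma 3(b) gives $|\hat\tau_j-t^*|\ge c_0/(2B)$ for every $j$.

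By (6) and Lemma 3(b), $|\hat\tau_j-t_j|\le C\eta(1/B+|t_j|)$. For large $n$ this is at most $\frac12|\hat\tau_j-t^*|$. Hence $t^*$ lies on corresponding arcs of $f$ and $\tilde f$, and $\rho(t^*)\ge c_0/(4B)$. Lemma 1 now gives the deterministic inequalities
$$|f'(t^*)|\ge cb^2/B,\qquad \sigma+|f'(0)|/B\le C|f'(t^*)|/B. \tag{13}$$

By Lemma 2(c), the turning points of $g$ are within $o(1/B)$ of those of $f$, and $\|h'\|_\infty=o(b^2/B)$. Here $o(\cdot)$ is uniform under (1) as $n\to\infty$. The interval $|t-t^*|\le c/B$ therefore lies on the corresponding arc of $g$, and $|g'|\ge c|f'(t^*)|$ on it.

Lemma 3(a) with $x=0$, the bound on $\|h\|_\infty$ and (13) show that $\tilde f(t^*)-g(t^*)=o(|f'(t^*)|/B)$. So $g$ takes the value $\tilde f(t^*)$ within that interval. Step 3 thus gives $\hat f=g(\cdot+\delta)$, with
$$|\delta|\le C\,\frac{|\tilde f(t^*)-f(t^*)|+|h(t^*)|}{|f'(t^*)|}.$$
Lemma 3(d), (12) and (13) imply $E\,\mathbf 1_{\Omega^*}\delta^2\le C/(nB)$.

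Finally, $\|\hat f-f\|_2\le\|h\|_2+Cb|\delta|$ and $b^2/(nB)=\sigma^{1/2}b/n$. Adding the contributions of the two values of $t^*$ completes the proof. ∎

### 6.5 Proof of Theorem 2

Let $P_f$ be the law of the data, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For every increasing bi-Lipschitz bijection $\phi$ of $[0,1]$,
$$H(P_f,P_g)\le\sqrt n\,\big(\|\phi'-1\|_2+\|g-f\circ\phi\|_2/\sigma\big). \tag{14}$$
To see this, note that $\phi$ preserves order. Thus $P_{f\circ\phi}$ is the law of the data from $f$ with design points $\phi(X_i)$. The Hellinger distance between the laws of $X_1$ and $\phi(X_1)$ is $\|\sqrt{\phi'}-1\|_2$. The distance between the laws of one design–response pair under $g$ and under $f\circ\phi$ is at most $\|g-f\circ\phi\|_2/(2\sigma)$. Squared Hellinger distance is subadditive over products and cannot increase when data are discarded, so (14) follows. If $g=f\circ\phi$, it holds without the last term, including when $\sigma=0$.

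We use two standard facts (Tsybakov, 2009, Chapter 2).

- If $H(P_f,P_g)\le1/2$, the maximum squared-error risk at $f$ and $g$ is at least a constant times their squared distance.
- If $H\le1/2$ between all neighboring vertices of a $k$-dimensional binary cube, the maximum expected Hamming error is at least $k/4$ (Assouad's lemma).

*The $L^2$ bound.* Take $f=(M/2)\cos2\pi bt$ and $g=f(\cdot+\theta)$, with $\theta=c/\sqrt{nB}$. Let
$$\phi(t)=t+\theta\min(1,2B|t|_\circ).$$
Then $\|\phi'-1\|_2=2\theta\sqrt B$. The function $g-f\circ\phi$ vanishes for $|t|_\circ\ge1/(2B)$ and is bounded by $C\theta b^2/B$. Its $L^2$ norm is thus at most $C\theta\sigma\sqrt B$. By (14), $H(P_f,P_g)\le1/2$ for small $c$. On the other hand, $\|f-g\|_2^2\asymp b^2\theta^2\asymp\sigma^{1/2}b/n$.

*The shape bound.* There are signs $s_k$ with $|\sum_{k=1}^ms_kz^k|\le5\sqrt m$ for all $m$ and $|z|=1$ (Rudin, 1959). Consider
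$$\frac M2\cos2\pi bt+\frac{M}{50\sqrt b}\sum_{k=1}^{b-1}s_k\cos2\pi kt .$$
The second term is at most $M/10$ in modulus. So this function has $2b$ turning values, of alternating sign and with moduli in $[0.4M,0.6M]$. Translate a local maximum to 0, and call the result $f^0=f_{v^0}$.

Let $\theta=c\sigma\sqrt{B/n}$, and consider the cube with vertices $v^0+\theta\omega$, where $\omega\in\{0,1\}^{2b}$ and $\omega_0=0$. The solid cube lies in $V(M,\kappa)$.

We first bound $H$ along an edge. Fix $v$ in the solid cube and $j\ne0$. Set $u=L_j/f_v'$ outside the interval $|t-t_j|<c_0/B$, and interpolate linearly inside it. By (3) and Lemma 1, $u(0)=u(1)=0$ and
$$\|u'\|_2^2\le CB^3/b^4=C/(\sigma^2B).$$
The function $L_j-f_v'u$ is bounded by $C$ and supported on that interval, so its squared norm is at most $C/B$. Apply (14) with $\phi(t)=t+su(t)$ to a change of $s$ in $v_j$, and let $s\to0$. This shows that $P_{f_v}$ moves at Hellinger speed at most $C\sqrt{n/B}/\sigma$ as $v_j$ varies. For small $c$, neighboring vertices therefore have $H\le1/2$.

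We next show that any two vertices satisfy
$$d(f_v,f_w)^2\ge\frac cb\sum_j(v_j-w_j)^2. \tag{15}$$
By Lemma 2(c), both functions are uniformly within $\beta=C\theta\lambda=o(1)$ of $f^0$. Let $s\in[-\frac12,\frac12]$ attain their shape distance. Then $\|f^0-f^0(\cdot+s)\|_2\le4\beta$. Parseval's identity gives
$$\|f^0-f^0(\cdot+s)\|_2^2\ge\frac cb\sum_{k=1}^b\sin^2\pi ks\ge c\min(1,b|s|)^2,$$
so $|s|\le C\beta/b$.

The $j$th turning points of $f_v$ and $f_w(\cdot+s)$ are therefore both within $o(1/b)$ of the $j$th turning point of $f^0$. Let $I_j$ be the interval of radius $c_0/b$ about that point, and put $q=f_v-f_w(\cdot+s)$. The numbers $v_j$ and $w_j$ are both maxima or both minima of these functions on $I_j$. Hence $|v_j-w_j|\le\sup_{I_j}|q|$. The $I_j$ are disjoint, so
$$\sum_j\sup_{I_j}q^2\le C\big(b\|q\|_2^2+\|q'\|_2^2/b\big)\le Cb\|q\|_2^2 .$$
This proves (15).

Given $\check f$, choose a vertex $\check v$ minimizing $d(\check f,f_{\check v})$. Then $d(f_{\check v},f_v)\le2d(\check f,f_v)$. Assouad's lemma in dimension $2b-1$, together with (15), bounds the maximum shape risk below by a constant times $\theta^2\asymp\sigma^{3/2}b/n$. ∎

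### 6.6 Proof of Theorem 3

Since $d(f,g)\le\|f-g\|_2$, it suffices to prove the upper bound in $L^2$ and the lower bound for $d$.

*Upper bound.* If $n\le b^2$, use the estimator 0. Otherwise $n>2b$, and the root mean square over the points $i/n$ equals the $L^2$ norm on $T_b$. Least squares at those points has risk at most
$$\frac1n\sum_{i=1}^nE\{f(X_{(i)})-f(i/n)\}^2+\frac{\sigma^2(2b+1)}n\le\frac{Cb^2}n .$$

*Lower bound.* Let $r>0$ be smaller than a suitable absolute constant. Subtract from $\cos2\pi(b-1)t+r\cos2\pi bt$ its best uniform approximation in $T_{b-2}$. Normalize the difference to obtain $Z$ with $\|Z\|_\infty=1$. By Chebyshev's alternation theorem, $Z$ takes the values $\pm1$ alternately at $2b-2$ points of a period.

Write $Z(t)=z^{-b}P(z)$, where $z=e^{2\pi\mathrm it}$. The polynomial $P$ has degree $2b$ and coefficients of modulus at most 1. Its first two terms are $\gamma(r+z)$, where $1/3\le\gamma\le1$, because the normalizing constant is at most $1+r$. On the disc $|z|\le3r$, uniformly in $b$,
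$$P(z)=\gamma(r+z)+O(r^2),\qquad P'(z)=\gamma+O(r).$$

The zeros of $Z\mp1$ and $Z'$ correspond to those of $P\mp z^b$ and $P-zP'/b$. By Rouché's theorem, these three polynomials have zeros $z_\pm$ and $z_0$ in the disc. None of them is 0, and $|P|\le Cr/b$ at each. Since $|P(z)-P(z')|\ge c|z-z'|$ on the disc,
$$|z_\pm-z_0|\le Cr/b .$$

The reflections of these zeros in the unit circle are also zeros. The $2b-2$ alternation points account for all remaining zeros, being double for $Z\mp1$ and simple for $Z'$. In particular, $Z$ has exactly $2b-2$ turning points. On the unit circle,
$$\frac{|Z'|}{\sqrt{1-Z^2}}=\text{const}\cdot\frac{|z-z_0|^2}{|z-z_+|\,|z-z_-|}=\text{const}\cdot\{1+O(r/b)\}.$$

Translate a maximum of $Z$ to 0, and define
$$\phi(t)=\frac1{2\pi(b-1)}\int_0^t\frac{|Z'|}{\sqrt{1-Z^2}} .$$
Each monotone arc contributes $\pi$ to the integral. Hence $\phi(1)=1$, $\phi'=1+O(r/b)$ and $Z=\cos\{2\pi(b-1)\phi\}$.

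The functions $f=(M/2)\cos2\pi(b-1)t$ and $g=(M/2)Z=f\circ\phi$ both belong to $F_b^{b-1}(M,\kappa)$. By (14), $H(P_f,P_g)\le Cr\sqrt n/b$ for every $\sigma\ge0$. Only $g$ has a component of frequency $b$, so $d(f,g)\ge cr$. Taking $r$ to be a small multiple of $\min(1,b/\sqrt n)$ proves the lower bound. ∎

## 7 Conclusions

- Under (1), an equispaced smoother accurately estimates the turning values of a function in $F_b^b(M,\kappa)$, and their positions can be recomputed from those values.
- The resulting estimator is within a constant of minimax (Theorems 1 and 2):
  - its squared $L^2$ risk is of order $\sigma^{1/2}b/n$;
  - its shape risk is of order $\sigma^{3/2}b/n$.
- With two fewer turning points, a nonlinear change of time can preserve the class. The minimax risk is then of order $\min(1,b^2/n)$, even without noise (Theorem 3).
- The factor $\log^8n$ in (1) is sufficient and is not claimed to be sharp.

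## References

Browning, J. (2007). Approximating signals from nonuniform continuous time samples at unknown locations. *IEEE Trans. Signal Process.* **55** 1549–1554.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. K. Nonparametric regression with random sampling. Poster, Department of Statistics, Florida State University.

Davis, C. (1957). Extrema of a polynomial. *Amer. Math. Monthly* **64** 679–680.

Eremenko, A. and Sodin, M. (1992). Parametrization of entire functions of sine-type by their critical values. *Adv. Soviet Math.* **11** 237–242.

Kumar, A. (2015a). On bandlimited signal reconstruction from the distribution of unknown sampling locations. *IEEE Trans. Signal Process.* **63** 1259–1267.

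Kumar, A. (2015b). Bandlimited field sampling using mobile sensors in the absence of location information. arXiv:1509.03966.

Levin, B. Ya. (1996). *Lectures on Entire Functions.* American Mathematical Society, Providence.

MacLane, G. R. (1947). Concerning the uniformization of certain Riemann surfaces allied to the inverse-cosine and inverse-gamma surfaces. *Trans. Amer. Math. Soc.* **62** 99–113.

Marron, J. S., Adak, S., Johnstone, I., Neumann, M. and Patil, P. (1998). Exact risk analysis of wavelet regression. *J. Comput. Graph. Statist.* **7** 278–309.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10** 855–859.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
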